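\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\df}[1]{\textit{#1}}
\def\ep{\varepsilon}
\def\Re{\mathbf{R}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}

\title{Which separability assumptions are hard to test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a utility tree on a fixed number of goods. Consistency of a data set
with the tree can be decided in polynomial time if the tree describes a
sum of unrestricted subutilities. For every other tree the problem is
NP-hard, with or without concavity. A similar classification holds for
arbitrary families of separable groups when utility is strictly
increasing and continuous. If continuity is dropped, every nonempty
family of nontrivial groups is NP-complete to test.
\end{abstract}

\maketitle

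\section{Introduction}

Separability comes in many versions. A demand study may nest meat within
food and food within nondurables. It may take some of the aggregates to
be additive. It may group goods both by date and by kind, so that the
groups overlap. Each version is a different hypothesis about the data.
I ask which of them can be tested efficiently.

A few cases are known. \cite{afriat} tests utility maximization by linear
inequalities. Additive utility also has a linear test, due to
\cite{varian} under concavity and to \cite{polisson} without it. For weak
separability, \cite{quah} gives a finite test, and \cite{cherchye} prove
that the concave test is NP-hard when the number of goods may grow.
\cite{echenique} proves hardness, without concavity, for one particular
hypothesis: that two given goods out of nine form a separable group. His
theorem shows that a hypothesis can be held fixed, with only the number of
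observations growing, and still be hard. It therefore makes sense to ask
for a list of the hard hypotheses.

This paper gives the list, for strictly increasing utilities. Unless
P$\,=\,$NP, the only utility trees with a polynomial-time test are those
that describe a sum of unrestricted subutilities over disjoint blocks of
goods. The boundary is the same whether or not the functions in the tree
must be continuous, or concave. In particular, difficulty is not monotone
in the strength of the hypothesis. Each of the following models of three
goods is a special case of the one above it:
\[
\begin{array}{l|l}
U(x_1,x_2,x_3) & \text{polynomial time}\\
v(u(x_1,x_2),x_3) & \text{NP-hard}\\
u(x_1,x_2)+c(x_3) & \text{polynomial time}\\
f(a(x_1)+b(x_2))+c(x_3) & \text{NP-hard}\\
a(x_1)+b(x_2)+c(x_3) & \text{polynomial time.}
\end{array}
\]

I also classify all families of separable groups, overlapping or not.
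Here continuity matters. With it, the theorem of \cite{gorman} turns
overlaps into additivity, and enough overlaps make the test easy. Without
it, no nonempty family is easy. For example, the hypothesis that every
pair out of three goods is separable is tested by a linear program if
utility must be continuous, and is NP-complete to test otherwise.

The easy cases are essentially those of Afriat, Varian and Polisson. What
is new is that there are no others. This takes three reductions. The first
treats the second model above, and lowers Echenique's nine goods to three.
The second treats additive aggregates inside a tree, and the third treats
overlapping groups without continuity. As the table shows, hardness of a
model does not pass to its special cases, so these two need their own
arguments.

\section{Testing separability assumptions}

The set of goods is $N=\{1,\ldots,n\}$, where $n\geq 2$ is fixed. A
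function $U$ is \df{increasing} if $U(x)>U(y)$ whenever $x\geq y$ and
$x\neq y$. A \df{data set} consists of rational bundles $x^k\in\Re^n_+$
and rational prices $p^k\in\Re^n_{++}$, $k=1,\ldots,K$. A function
$U:\Re^n_+\to\Re$ \df{rationalizes} the data if each $x^k$ maximizes $U$
subject to $p^k\cdot x\leq p^k\cdot x^k$. It does so \df{strictly} if each
$x^k$ is the only maximizer.

A \df{tree} $T$ is a collection of nonempty subsets of $N$, called nodes,
that includes $N$ and the singletons, and in which any two nodes are
nested or disjoint. The \df{children} of a node are the maximal nodes
properly contained in it. Nodes with two or more goods are \df{internal},
and each is labeled \df{free} or \df{additive}. A \df{$T$-utility} is a
function $U_N$ built from $U_{\{i\}}=x_i$ by
\[
U_S=F_S\big((U_C)_C\big)\ \text{ if $S$ is free},\qquad
U_S=\sum_C f_C(U_C)\ \text{ if $S$ is additive}.
\]
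Here $C$ ranges over the children of $S$, and the $F_S$ and $f_C$ are
increasing functions. The $T$-utility is \df{continuous} (\df{concave}) if
all these functions are defined on products of intervals and are
continuous (concave).

A tree is \df{block-additive} if every internal node other than $N$ is
free and has an additive parent. Its utilities are then the functions
$\sum_B w_B(x_B)$, where each $w_B$ is increasing and $B$ ranges over a
fixed partition of $N$. The partition has a single block when $N$ is free.

\begin{theorem}\label{thm:trees}
Fix a tree $T$. Consider the three problems of deciding whether a data set
is rationalized by a $T$-utility, by a continuous $T$-utility, and by a
concave $T$-utility. If $T$ is block-additive, all three are solvable in
polynomial time. Otherwise all three are NP-hard, and the first two are
NP-complete.
\end{theorem}

A set $A\subseteq N$ is \df{separable} for $U$ if, for all $x_A$ and
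$y_A$, the sign of $U(x_A,o)-U(y_A,o)$ is independent of the quantities
$o$ of the other goods. A \df{group} is a set $A$ with
$2\leq |A|\leq n-1$. Two sets \df{overlap} if they intersect and neither
contains the other. A family $\F$ of groups splits into connected
\df{components} under the overlap relation. The \df{support} of a
component is the union of its members. The support is partitioned into
\df{atoms}: two goods are in the same atom if they belong to the same
members of the component. Say that $\F$ is \df{interlocked} if some
component has support $N$, and every group of $\F$ outside that component
is one of its atoms.

\begin{theorem}\label{thm:families}
Fix a nonempty family $\F$ of groups. Consider the problem of deciding
whether a data set is rationalized by an increasing utility for which
every group in $\F$ is separable.
\begin{enumerate}
\item If the utility must be continuous, the problem is solvable in
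polynomial time when $\F$ is interlocked, and is NP-complete otherwise.
\item If the utility need not be continuous, the problem is NP-complete.
\end{enumerate}
\end{theorem}

For example, take five goods and continuous utility. The single group
$\{1,2,3\}$ is hard to test. Adding $\{1,2,3,4\}$ and $\{4,5\}$ makes the
test easy. Adding also $\{1,2\}$ and $\{2,3\}$ makes it hard again, and
then adding $\{3,4\}$ makes it easy again.

\section{Proof}

\subsection{Notation and definitions}

A \df{grid} is a product $G=\prod_i G_i$ of finite subsets of $\Re_+$ that
contains $0$ and every observed bundle. The smallest grid has at most
$(K+1)^n$ points. The definitions of increasing functions, $T$-utilities
and separable sets apply also to functions on $G$. A function $W:G\to\Re$
\df{fits} the data if $W(y)\leq W(x^k)$ for all $k$ and all $y\in G$ with
$p^k\cdot y\leq p^k\cdot x^k$, with strict inequality when
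$p^k\cdot y<p^k\cdot x^k$.

A function is \df{polyhedral} if it is the minimum of finitely many affine
functions whose slopes are all strictly positive. Such a function is
increasing, continuous and concave.

\subsection{Upper bounds}

The first lemma adapts the finite tests of \cite{quah} and the grid method
of \cite{pqr}.

\begin{lemma}\label{lem:grid}
Let $G$ be a grid. The restriction to $G$ of an increasing rationalization
fits the data. Conversely:
\begin{enumerate}
\item If a $T$-utility on $G$ fits the data, then a continuous $T$-utility
rationalizes them.
\item If an increasing function $W$ on $G$ fits the data, then they have
an increasing rationalization for which every set separable for $W$ is
separable.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because a strictly affordable bundle can be
increased within the budget.

(1) Each function in the tree is increasing on a finite product set.
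Subtract from it a small positive multiple of the sum of its arguments, so
that it stays increasing. Interpolate multilinearly, extend to the whole
space by projecting onto the enclosing box, and add the subtracted term
back. This gives a continuous $T$-utility $V$ that fits the data, and
whose slope in each good lies between two constants $0<\alpha\leq\beta$.

Let $\eta\in(0,1)$ be smaller than all gaps in the sets $G_i$. Define a
continuous increasing function $\psi_i$ that is the identity on $G_i$, as
follows. For consecutive $g<g'$ in $G_i$, it has slope $\eta$ on
$[g,g'-\eta]$ and is affine on $[g'-\eta,g']$. Beyond $\max G_i$ it has
slope $\eta$. Note that $\psi_i(t)\leq t$. The function
$U(x)=V(\psi_1(x_1),\ldots,\psi_n(x_n))$ is a continuous $T$-utility that
agrees with $V$ on $G$.

Let $x$ be affordable at observation $k$. Round it to $y\in G$, rounding
$x_i$ up if it lies less than $\eta$ below a point of $G_i$, and down
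otherwise. With $D^+=\sum_i(x_i-y_i)^+$ and $D^-=\sum_i(y_i-x_i)^+$,
\[
U(x)\leq V(y)+\beta\eta D^+-\alpha D^-.
\]
Since $D^-\leq n\eta$ and $G$ is finite, $y$ is affordable when $\eta$ is
small. If $y$ is strictly affordable, then $V(y)<V(x^k)$, while $D^+$ is
bounded on the budget set. If not, then $p^k\cdot x\leq p^k\cdot y$, so
$D^+\min_i p^k_i\leq D^-\max_i p^k_i$. In both cases $U(x)\leq U(x^k)$ for
all $\eta$ below a threshold that does not depend on $x$.

(2) Replace the values of $W$ by their integer ranks. Let
$\lfloor x\rfloor$ be the largest grid point below or equal to $x$, and
put
\[
U(x)=W(\lfloor x\rfloor)+1-\exp\Big(-\sum_i\big(x_i-\lfloor x\rfloor_i\big)\Big).
\]
This function ranks bundles first by $W(\lfloor x\rfloor)$, and breaks
ties by an additive function. So it is increasing, and sets separable for
$W$ are separable for it. If $x\notin G$ is affordable at observation $k$,
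then $\lfloor x\rfloor$ is strictly affordable, and
$U(x)<W(\lfloor x\rfloor)+1\leq U(x^k)$.
\end{proof}

The first two problems in Theorem~\ref{thm:trees} therefore coincide. They
are in NP. A certificate lists, for each node $S$, the weak order that
$U_S$ induces on $\prod_{i\in S}G_i$, where $G$ is the smallest grid. One
checks that the orders at the leaves are the usual ones, that every other
order is increasing in the ranks given by the children, and that the order
at $N$ fits the data. At an additive node one also checks, by linear
programming, that suitable values of the $f_C$ exist. Similarly, a weak
order on $G$ is a certificate for the problem in
Theorem~\ref{thm:families}(2).

Suppose now that $T$ is block-additive. That each $w_B$ is increasing on
the grid, and that $\sum_B w_B$ fits the data, is a homogeneous system of
polynomially many weak and strict linear inequalities in the numbers
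$w_B(y_B)$. It can be solved in polynomial time.

For the concave problem, discard the observations with $x^k=0$, which
impose nothing. Following \cite{varian}, look for numbers $w^k_B$ and
$\lambda^k>0$ with
\[
w^l_B\leq w^k_B+\lambda^k p^k_B\cdot(x^l_B-x^k_B)\qquad\text{for all }k,l,B.
\]
A concave rationalization $U$ has Lagrange multipliers $\lambda^k>0$ with
$U(x)\leq U(x^k)+\lambda^kp^k\cdot(x-x^k)$ for all $x$. Varying one block
gives the inequalities. Conversely, given a solution, the sum of the
functions $w_B(x_B)=\min_k\{w^k_B+\lambda^kp^k_B\cdot(x_B-x^k_B)\}$
rationalizes the data. This proves the upper bounds in
Theorem~\ref{thm:trees}.

\subsection{Construction for trees}

All the reductions start from three-satisfiability. We may assume that no
clause contains a variable together with its negation. Number the
occurrences of literals $1,\ldots,m$. Order the three occurrences in each
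clause cyclically, and write $j^+$ for the successor of $j$. Two
occurrences \df{conflict} if one is the negation of the other. As in
\cite{karp}, the formula is satisfiable if and only if one can \df{select}
one occurrence from each clause with no two in conflict.

Step 1 translates the formula into inequalities, and describes a pair of
observations that can impose them. Steps 2 and 3 give two reductions with
three goods. Step 4 embeds one of the two in any tree that is not
block-additive.

\subsubsection{Step 1: Inequalities and swaps.}

Consider these conditions on real numbers $s_j,s'_j,t_j,t'_j$, for
$j=1,\ldots,m$:
\begin{align}
&s_j>t_{j^+} &&\text{for all } j;\label{c1}\\
&t'_j>s'_l &&\text{whenever $j$ and $l$ conflict};\label{c2}\\
&s_j<t_j\ \text{ or }\ t'_j<s'_j &&\text{for all } j.\label{c3}
\end{align}

\begin{lemma}\label{lem:numbers}
If \eqref{c1}--\eqref{c3} have a solution, the formula is satisfiable.
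\end{lemma}

\begin{proof}
Summing \eqref{c1} over a clause shows that it contains some $j$ with
$s_j>t_j$. Select this $j$. By \eqref{c3}, $s'_j>t'_j$. If two selected
occurrences $j$ and $l$ were in conflict, \eqref{c2} would give
$s'_j>t'_j>s'_l>t'_l>s'_j$.
\end{proof}

When the formula is satisfiable, we fix a selection and use these values:
\begin{equation}\label{table}
\begin{array}{l|rrrr}
 & s_j & s'_j & t_j & t'_j\\ \hline
j\text{ is selected} & 16 & 42 & 2 & 14\\
j\text{ is the successor of a selected occurrence} & 10 & 12 & 14 & 44\\
j^+\text{ is selected} & 4 & 6 & 8 & 44
\end{array}
\end{equation}
They satisfy \eqref{c1} and \eqref{c2} with a margin of at least $2$. Also,
$s_j<s'_j<t_j$ whenever $j$ is not selected.

Write a bundle of three goods as $(z,x_3)$, with $z\in\Re^2_+$. A
\df{swap} is specified by nonzero $P,Q\in\Re^2_+$, prices
$q,r\in\Re^2_{++}$, and numbers $d,e>0$. To \df{place} it at $(o,\delta)$,
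where $o,\delta>0$, is to include two observations in the data:
\[
(P,o)\ \text{ at prices }(q,d/\delta),\qquad
(Q,o+\delta)\ \text{ at prices }(r,e/\delta).
\]

\begin{lemma}\label{lem:swap}
Let $U=v(u(z),x_3)$, with $u$ and $v$ increasing, rationalize these two
observations. If $P',Q'\in\Re^2_+$ satisfy $q\cdot P'\leq q\cdot P-d$ and
$r\cdot Q'<r\cdot Q+e$, then $u(P')<u(Q)$ or $u(Q')<u(P)$.
\end{lemma}

\begin{proof}
The bundle $(P',o+\delta)$ is affordable at the first observation, and
$(Q',o)$ is strictly affordable at the second. If both conclusions failed,
we would have
\[
U(P,o)\geq U(P',o+\delta)\geq U(Q,o+\delta)>U(Q',o)\geq U(P,o).\qedhere
\]
\end{proof}

Given $P'\leq P$ with $P'\neq P$, the \df{forcing swap} has
$d=q\cdot(P-P')$ and $e=r\cdot P$. Lemma~\ref{lem:swap}, with $Q'=P$,
shows that it forces $u(Q)>u(P')$.

\subsubsection{Step 2: A free subutility.}

\begin{lemma}\label{lem:free}
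One can construct in polynomial time a data set with three goods and the
following properties. If it is rationalized by $v(u(z),x_3)$ with $u,v$
increasing, then the formula is satisfiable. If the formula is
satisfiable, then it is strictly rationalized by such a function with
$u,v$ polyhedral.
\end{lemma}

\begin{proof}
For $i=1,\ldots,2m$, let $w_i=(i,1/i)$ and $q_i=(1/(2i),i/2)$. These are
the points on a hyperbola, and the supporting prices, used by
\cite{echenique}. We have $q_i\cdot w_i=1$, and
\begin{equation}\label{eq:hyp}
q_i\cdot w_{i'}=1+\frac{(i-i')^2}{2ii'}\geq 1+\frac{1}{8m^2}
\qquad\text{for }i\neq i'.
\end{equation}
A multiple of $w_i$ will always be bought at prices $q_i$. Let
$\ep=1/(1000m^2)$, and take the following swaps.
\begin{enumerate}
\item For each $j$, the forcing swap with $Q=w_j$, $P=2w_{m+j^+}$ and
$P'=w_{m+j^+}$.
\item For each ordered pair $(j,l)$ in conflict, the forcing swap with
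$Q=2w_{m+j}$, $P=3w_l$ and $P'=2w_l$.
\item For each $j$, the swap with $Q=w_{m+j}$, $P=2w_j$, $d=1$ and
$e=1+\ep$. Here put $P'=w_j$ and $Q'=2w_{m+j}$.
\end{enumerate}
All of them have $d=1$ and $e\geq 1$. Place the $g$th swap at $(5g,1)$.

Given a rationalization, Lemma~\ref{lem:swap} shows that $s_j=u(w_j)$,
$s'_j=u(2w_j)$, $t_j=u(w_{m+j})$ and $t'_j=u(2w_{m+j})$ solve
\eqref{c1}--\eqref{c3}. So the formula is satisfiable.

Conversely, take the values in \eqref{table}. Let $h_j$ be the affine
function with $h_j(1)=s_j$ and $h_j(2)=s'_j$, and let $h_{m+j}$ be the one
with $h_{m+j}(1)=t_j$ and $h_{m+j}(2)=t'_j$. Each $h_i$ is increasing, and
$0<h_i<100$ on $[1,3]$. Put $L_i(\ell)=\ell+\ep h_i(\ell)$ and
\[
u(z)=\min_i\big\{L_i(q_i\cdot z)-\eta\,|z_1-i^2z_2|\big\}.
\]
For $i\neq i'$ and $\ell\in\{1,2,3\}$, \eqref{eq:hyp} gives
$L_i(q_i\cdot\ell w_{i'})>\ell+1/(8m^2)>L_{i'}(\ell)$. So for small
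$\eta>0$ the function $u$ is polyhedral, and $u(\ell w_i)=L_i(\ell)$ for
these $\ell$.

Suppose that observation $k$ has bundle $(\ell w_i,o')$ and prices
$(q_i,\pi)$. Define its \df{image} $y^k\in\Re^2$, and an increasing affine
function $A_k$ that vanishes at $y^k$, by
\[
y^k=(L_i(\ell),o'),\qquad A_k(y)=L_i^{-1}(y_1)-\ell+\pi(y_2-o').
\]
Every bundle $(z,x_3)$ affordable at $k$ has $A_k(u(z),x_3)\leq 0$. Say
that $k$ \df{covers} another observation $k'$ if $A_k(y^{k'})\leq 0$. I
claim that this relation has no cycles.

Every image has $y_1>1>L_i(0)$. Since $\ell\leq 3$ and $\pi\geq 1$, an
image covered by $k$ has $y_2<o'+3$. So no observation covers one from a
later swap. Within a swap, the first observation covers the second if and
only if $u(Q)\leq u(P')$. By \eqref{table}, this happens only in a swap of
type (3) with $j$ selected. There the second observation covers the first
if and only if $u(P)\leq L_{m+j}(2+\ep)$. That inequality reads
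$2+42\ep\leq 2+15\ep+12\ep^2$, which is false. The claim follows.

We finish as in \cite{afriat}. Renumber the observations so that
$A_k(y^{k'})>0$ whenever $k'>k$. Going from the last to the first, choose
$v_k$ smaller than $v_{k'}+\lambda_{k'}A_{k'}(y^k)$ for all $k'>k$. Then
choose $\lambda_k>0$ so large that $v_k+\lambda_kA_k(y^{k'})>v_{k'}$ for
all $k'>k$. For small $\eta'>0$, the function
\[
v(y)=\min_k\big\{v_k+\lambda_kA_k(y)-\eta'\|y-y^k\|_1\big\}
\]
is polyhedral and has $v(y^k)=v_k$. It has $v(y)<v_k$ whenever
$A_k(y)\leq0$ and $y\neq y^k$. Hence $v(u(z),x_3)$ rationalizes the data,
and any maximizer at $k$ has $x_3=o'$ and $u(z)=L_i(\ell)$. The budget
then gives $q_i\cdot z\leq\ell$, and the definition of $u$ gives
$z=\ell w_i$.
\end{proof}

\subsubsection{Step 3: An additive subutility.}

In this step the numbers $s_j,s'_j,t_j,t'_j$ are utility differences. This
lets each swap operate at its own level of the subutility, so that the
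outer function can be bent for one swap and kept straight for another.

\begin{lemma}\label{lem:add}
One can construct in polynomial time a data set with three goods and the
following properties. If it is rationalized by $v(a(x_1)+b(x_2),x_3)$ with
$a,b,v$ increasing, then the formula is satisfiable. If the formula is
satisfiable, then it is strictly rationalized by $f(a(x_1)+b(x_2))+c(x_3)$
with $a,b,c,f$ polyhedral.
\end{lemma}

\begin{proof}
Let $R=10^4$, $\xi_0=0$ and $\xi_{i+1}=\xi_i+R^i$. The \df{standard price}
of a good bought in quantity $\xi_i$ is $100R^{-i}$. For occurrences $j,l$
and for $\alpha,\beta\in\{0,1,2,3\}$, write
\[
[j,\alpha;\,l,\beta]=(\xi_{4j+\alpha},\ \xi_{4ml+\beta}).
\]
Take the following swaps.
\begin{enumerate}
\item For each $j$, the forcing swap with standard prices and
\[Q=[j^+,0;\,j,2],\quad P=[j^+,2;\,j,1],\quad P'=[j^+,2;\,j,0].\]
\item For each ordered pair $(j,l)$ in conflict, the forcing swap with
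standard prices and
\[Q=[j,3;\,l,0],\quad P=[j,1;\,l,3],\quad P'=[j,0;\,l,3].\]
\item For each $j$, the swap with $Q=[j,2;\,j,0]$, $P=[j,0;\,j,3]$, $d=1$
and $e=2$. Here put $P'=[j,0;\,j,2]$ and $Q'=[j,3;\,j,0]$. The first entry
of $q$ and the second entry of $r$ are standard. The other entries are
determined by $q\cdot(P-P')=r\cdot(Q'-Q)=1$.
\end{enumerate}
Let $J$ be the number of swaps. Let $\Lambda$ be the least positive
integer such that $d,e\in[1/\Lambda,\Lambda/50]$ for every swap. Place the
$g$th swap at $(\delta_g,\delta_g)$, where $\delta_g=\Lambda^{(3J+3)g}$.
All these numbers have polynomially many digits.

Given a rationalization, put
\begin{align*}
t_j&=a(\xi_{4j+2})-a(\xi_{4j}), & s_j&=b(\xi_{4mj+2})-b(\xi_{4mj}),\\
t'_j&=a(\xi_{4j+3})-a(\xi_{4j}), & s'_j&=b(\xi_{4mj+3})-b(\xi_{4mj}).
\end{align*}
Lemma~\ref{lem:swap}, applied to the three types of swap, gives
\eqref{c1}, \eqref{c2} and \eqref{c3}. So the formula is satisfiable.

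Conversely, take the values in \eqref{table}. We construct $a$ and $b$,
then $f$, and then $c$.

Divide the points $\xi_i$ into runs $(\xi_{4h},\ldots,\xi_{4h+3})$, for
$h=0,\ldots,m^2+1$. On run $h$, let $a$ and $b$ take the values
$50h+(0,1,2,3)$, with these exceptions. For each occurrence $j$, the
function $a$ takes the values $50j+(0,1,t_j,t'_j)$ on run $j$, and $b$
takes the values $50mj+(0,1,s_j,s'_j)$ on run $mj$. Interpolate linearly,
and prolong the last piece. Consecutive values differ by between $1$ and
$50$, so the slopes on $[\xi_i,\xi_{i+1}]$ lie in $[R^{-i},50R^{-i}]$.
Hence $a$ and $b$ are polyhedral. Moreover, at each $\xi_i$ used in the
data, the standard price multiplied by any number in $[1,50]$ lies
strictly between the right and left slopes.

Let $u(z)=a(z_1)+b(z_2)$. For swaps of types (1) and (2), put $\mu=\nu=1$.
For type (3), put $\mu=s'_j-s_j$ and $\nu=t'_j-t_j$. In all cases
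$\mu,\nu\in[1,50]$. Then $\mu q$ is a supergradient of $u$ at $P$, and
$\nu r$ is a supergradient at $Q$. For the standard entries this was just
shown. The two remaining entries, in type (3), are the left slope of $b$
at $P_2$ and the right slope of $a$ at $Q_1$.

Each swap uses points $[j,\cdot\,;\,l,\cdot\,]$ for a single pair $(j,l)$.
Different swaps use different pairs, because there are no conflicts within
a clause. Both $u(P)$ and $u(Q)$ lie in the interval $50(j+ml)+(0,50)$,
and these intervals are disjoint. By \eqref{table}, $u(P)<u(Q)$ in every
swap except those of type (3) with $j$ selected. In those, we have
$\mu d=26>24=\nu e$.

Let $f$ be piecewise linear with initial slope $1$. For each swap with
$u(P)<u(Q)$, let its slope be divided by $\Lambda^3$ at the midpoint of
$u(P)$ and $u(Q)$. It has no other kinks. For the $g$th swap, put
\[
\gamma_g=\frac{f'(u(P))\,\mu d}{\delta_g},\qquad
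\gamma'_g=\frac{f'(u(Q))\,\nu e}{\delta_g}.
\]
Then $\gamma_g>\gamma'_g$. When $u(P)<u(Q)$, this follows from the kink
and from $\mu d,\nu e\in[1/\Lambda,\Lambda]$. Otherwise $f$ is affine on
the interval of the swap, and it follows from $26>24$. Both numerators lie
in $[\Lambda^{-3J-1},\Lambda]$, so also $\gamma'_g>\gamma_{g+1}$. Thus
\[
\gamma_1>\gamma'_1>\gamma_2>\cdots>\gamma'_J>0
\qquad\text{and}\qquad
\delta_1<2\delta_1<\delta_2<\cdots<2\delta_J.
\]
So there is a polyhedral $c$ for which $\gamma_g$ lies strictly between
the two slopes at $\delta_g$, and $\gamma'_g$ lies strictly between the
two slopes at $2\delta_g$.

Let $U=f(u(z))+c(x_3)$. If $(z,x_3)$ is affordable at the first
observation of swap $g$, the supergradient inequalities give
\[
U(z,x_3)-U(P,\delta_g)\leq f'(u(P))\,\mu
\Big[q\cdot(z-P)+\frac{d}{\delta_g}(x_3-\delta_g)\Big]\leq 0.
\]
The first inequality is strict unless $x_3=\delta_g$ and $z_1=P_1$. In
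that case the budget gives $z_2\leq P_2$. So $(P,\delta_g)$ is the only
maximizer. The second observation is treated in the same way, using
$\nu r$ and $\gamma'_g$, and exchanging the roles of goods 1 and 2.
\end{proof}

\subsubsection{Step 4: An arbitrary tree.}

Suppose that $T$ is not block-additive. Then it has an internal node $S$,
with parent $S'$, such that either $S$ is additive or both $S$ and $S'$
are free. Number the goods so that 1 and 2 lie in different children of
$S$, and $3\in S'\setminus S$. Take the data of Lemma~\ref{lem:add} in the
first case, and of Lemma~\ref{lem:free} in the second. Give every other
good quantity $0$ and price $1$.

Suppose that a $T$-utility rationalizes these data. With the other goods
set to zero it has the form $v(u(x_1,x_2),x_3)$, where $u$ is additive if
$S$ is. So the formula is satisfiable.

Conversely, suppose that the formula is satisfiable. Let
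$U_0=v(u(x_1,x_2),x_3)$ be the rationalization from the relevant lemma. In
the case of Lemma~\ref{lem:add}, both $u$ and $v$ are sums of functions of
one variable. Build a utility $U$ as follows. Multiply the quantity of
each good $i>3$ by $\theta>0$. At $S$, apply $u$ to the children
containing goods 1 and 2, and add the remaining children. At $S'$, apply
$v$ to $S$ and the child containing good 3, and add the remaining
children. At every other internal node, add the children. This respects
the labels, so $U$ is a continuous and concave $T$-utility. It equals
$U_0$ when $\sigma=\sum_{i>3}x_i$ is zero.

Since the functions are polyhedral, there are $\alpha,\beta>0$,
independent of $\theta$, such that $U\leq U_0+\beta\theta\sigma$ and $U_0$
has slope at least $\alpha$ in $x_3$. Choose $\theta$ with
$\beta\theta<\alpha/p^k_3$ for all $k$. Then any bundle with $\sigma>0$ is
strictly improved by spending $\sigma$ on good 3 instead. So $U$ strictly
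rationalizes the data. This completes the proof of
Theorem~\ref{thm:trees}.

\subsection{Overlapping groups with continuity}

We use two classical results about a continuous increasing $U$ on
$\Re^n_+$.
\begin{itemize}
\item If $A$ and $B$ are separable and overlap, then their union, their
intersection, their two differences and their symmetric difference are
separable \citep{gorman}.
\item If $S$ is partitioned into three or more cells, and every union of
cells is separable, then the preference induced on $\Re^S_+$ is
represented by a sum of functions, one for each cell \citep{debreu}.
\end{itemize}
The passage from groups to a tree is also Gorman's. I include the argument
in order to identify the tree.

First, let $\C$ be a component of $\F$, and let $X$ be a nonempty set that
overlaps no member of $\C$. If $X$ contains a member, it contains every
member overlapping that one, and so it contains the support. Otherwise
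each member contains $X$ or misses it. Thus $X$ contains the support of
$\C$, misses it, or lies in one atom.

Now suppose that the supports of distinct components $\C$ and $\D$ meet.
Exchanging names if necessary, some $B\in\D$ contains a member of $\C$,
and hence contains the support $S$ of $\C$. By the previous paragraph, no
member of $\D$ overlaps $S$. So $S$ lies in an atom of $\D$ or contains
the support of $\D$. In the latter case $B$ is that support, so
$\D=\{B\}$, and again $S$ lies in an atom of $\D$.

It follows that $N$, the singletons, and the supports and atoms of all
components form a tree $T(\F)$. Label as additive the support of each
component with two or more members. Its children are its atoms, and there
are at least three of them. Label the other internal nodes as free.

\begin{lemma}\label{lem:gorman}
Every group in $\F$ is separable for every $T(\F)$-utility. Every
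continuous increasing $U$ for which the groups in $\F$ are separable
represents the same preference as some $T(\F)$-utility.
\end{lemma}

\begin{proof}
A group in $\F$ is a node or a union of children of an additive node. This
gives the first claim.

For the second, we show that every union of atoms of a component is
separable. Add its members one at a time, each overlapping an earlier one.
Suppose that the earlier members have union $S$, and that all unions of
their atoms are separable. The new member $A$ meets $S$, does not contain
$S$, and lies in no single old atom. Call the new atoms \df{pieces}. Each
piece is separable, since $A$ overlaps every old atom that it splits, and
overlaps $S$ if $A\setminus S\neq\emptyset$.

Call two pieces \df{linked} if their union is separable. This relation is
transitive, by symmetric differences. Any union of pairwise linked pieces
is separable, by unions. So it suffices to link all the pieces.

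The pieces of one old atom are linked. Take two old atoms $X$ and $X'$. If
neither is split, they are linked. Suppose that $X$ is split. If
$A\subseteq X\cup X'$, then $A$ is the union of a piece of $X$ and a piece
of $X'$. If not, $A$ overlaps $X\cup X'$, and one of the separable sets
$(X\cup X')\cap A$ and $(X\cup X')\setminus A$ is such a union. So all
pieces within $S$ are linked. Finally, if $A\setminus S\neq\emptyset$,
take a piece $Z\subseteq A\cap S$. The set
$(A\setminus S)\cup Z=A\setminus(S\setminus Z)$ is either $A$ or a
difference of overlapping separable sets. So $A\setminus S$ is linked to
$Z$.

Every node $S$ is therefore separable. Let $U_S$ represent the preference
induced on $\Re^S_+$, taking $x_i$ at the leaves and Debreu's sum at the
additive nodes. Changing one child at a time shows that $U_S$ is an
increasing function of the $U_C$. At an additive node, the summand for $C$
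represents the same preference as $U_C$, so it is an increasing function
of $U_C$.
\end{proof}

By Lemmas~\ref{lem:grid} and~\ref{lem:gorman}, the problem in
Theorem~\ref{thm:families}(1) is that of rationalization by a
$T(\F)$-utility. For nonempty $\F$, this tree is block-additive exactly
when $N$ is the support of a component, and the support of every other
component is a free child of $N$. That is the definition of an interlocked
family. So part (1) follows from Theorem~\ref{thm:trees}.

\subsection{Overlapping groups without continuity}

It remains to prove hardness in Theorem~\ref{thm:families}(2). Take a
group in $\F$, and number the goods so that it contains 1 and 2 but not 3.
All further goods get quantity $0$ and price $1$, and are omitted from the
notation. When the formula is satisfiable, we will find a rationalization
for which \emph{every} group is separable.

As in \cite{echenique}, a clause becomes a cycle of revealed preferences
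with gaps, and separability carries the ranking across a gap from one
cycle to another. The cycles are drawn by making budget sets act like
discs in a plane, an idea taken from \cite{bv}.

\subsubsection{Step 1: Polygons.}

Let $\kappa=m+2$ and $\omega=10\kappa^2(\kappa,-1)$. Define
\[
z_j=3j(1,\kappa)\quad(0\leq j\leq m+1),\qquad
\bar z_j=z_j+(-1,1)\quad(1\leq j\leq m).
\]
Call $z_j$ and $\bar z_j$ \df{twins}. For each clause, and for each
conflicting pair, with members $j<\cdots<l$, form the polygon with
vertices
\[
z_0,\ z_j,\ \bar z_j,\ \ldots,\ z_l,\ \bar z_l,\ z_{m+1},\
z_{m+1}+\omega,\ z_0+\omega.
\]
Orient it in this order for a clause, and in the reverse order for a pair.
The path from $z_0$ to $z_{m+1}$ is its \df{base}. Let $Z_1$ and $Z_2$ be
the sets of first and of second coordinates of the vertices of all the
polygons. Distinct vertices differ in both coordinates.

\begin{lemma}\label{lem:polygons}
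\begin{enumerate}
\item If $x$ and $y$ are consecutive vertices of a polygon, and $w$ is any
other vertex of it, then $(w-x)\cdot(w-y)\geq 1$.
\item If $w$ is a vertex, and $w'\in Z_1\times Z_2$ has
$w'_1+w'_2=w_1+w_2$, then $w'$ is $w$ or its twin.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The product is an integer, so we need only show that it is positive.
Each step along the base is $(-1,1)$ or a vector $(\alpha,\beta)$ with
$0<\alpha<\beta$. Any two such steps have positive inner product. This
settles the case where $x$, $y$ and $w$ all lie on the base. It also shows
that the base has diameter $\|z_{m+1}\|<3\kappa^2$.

If $x$ and $y$ are on the base and $w$ is not, or the reverse, then $w-x$
and $w-y$ are both within $3\kappa^2$ of $\omega$, or both within
$3\kappa^2$ of $-\omega$. Since $\|\omega\|>10\kappa^2$, the product is
positive.

Finally, let $x\in\{z_0,z_{m+1}\}$ and $y=x+\omega$. Note that
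$\omega\cdot z_j=0$ and $\omega\cdot\bar z_j<0$. For $w$ on the base, the
product is $\|w-x\|^2-\omega\cdot w>0$. For the remaining vertex it is
$\|w-y\|^2>0$.

(2) A point of $Z_1\times Z_2$ has the form
\[
(3j-\alpha+10\kappa^3\alpha',\ \ 3\kappa l+\beta-10\kappa^2\beta'),
\]
with $0\leq j,l<\kappa$ and $\alpha,\alpha',\beta,\beta'\in\{0,1\}$. Its
coordinates sum to
\[
10\kappa^2(\kappa\alpha'-\beta')+3(j+\kappa l)+(\beta-\alpha).
\]
This number determines $\alpha'$ and $\beta'$, then $\beta-\alpha$, and
then $j$ and $l$. At a vertex $\alpha=\beta$. So $w'$ can differ from $w$
only in the common value of $\alpha$ and $\beta$.
\end{proof}

\subsubsection{Step 2: The data.}

Number the polygons $g=1,2,\ldots$, and let $B$ be the maximum of
$|w_1+w_2|$ on $Z_1\times Z_2$. Lift each vertex $w$ of polygon $g$ to
$\hat w=(w,3Bg-w_1-w_2)$. Let $Z_3$ be the set of third coordinates so
obtained, all of which are positive. Put $Z=Z_1\times Z_2\times Z_3$, and
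call $\sigma(t)=t_1+t_2+t_3$ the \df{level} of $t$.

The points of $Z$ at level $3Bg$ are exactly the lifted vertices of
polygon $g$. Indeed, by the choice of $B$, the third coordinate of such a
point must come from polygon $g$, and then Lemma~\ref{lem:polygons}(2)
applies.

For a large integer $M$, let $t\in Z$ stand for the bundle
\[
\Phi(t)=(M^2+Mt_1+t_1^2,\ \ M^2+Mt_2+t_2^2,\ \ t_3).
\]
Let $\eta=1/(2\Delta)$, where $\Delta$ is the largest squared distance
between two vertices. For each oriented side $x\to y$ of polygon $g$ that
does not join twins, put $c=x+y+\eta(y-x)$. Include the observation of
$\Phi(\hat x)$ at prices $p=(M-c_1,M-c_2,M^2)$. For $t=(w,t_3)\in Z$, the
difference $p\cdot\Phi(t)-p\cdot\Phi(\hat x)$ equals
\[
M^2\big(\sigma(t)-3Bg\big)+M\,(w-x)\cdot\big(w-y-\eta(y-x)\big)
-\sum_{i=1}^2c_i(w_i^2-x_i^2).
\]
The coefficient of $M$ is at most $-\eta$ when $w=y$. By
Lemma~\ref{lem:polygons}(1), it is at least $1/2$ when $w$ is a vertex of
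the polygon other than $x$ and $y$. All the coefficients, and $1/\eta$,
are bounded by a polynomial in $m$. So we can choose $M$, polynomial in
$m$, such that prices and quantities are positive, $\Phi$ is increasing in
each coordinate, and the affordable points of $Z$ are exactly $\hat x$,
$\hat y$ and those of level below $3Bg$. Moreover, $\hat y$ is strictly
affordable.

Suppose that an increasing utility rationalizes the data, and that our
group is separable. Then the ranking of $z_j$ and $\bar z_j$ is the same
at every quantity of good 3. Call $j$ \df{true} if $\bar z_j$ is strictly
better. Utility strictly falls along every side that does not join twins,
and it cannot weakly fall along all the remaining sides of a polygon as
well. So every clause has a true occurrence, and every conflicting pair
has one that is not true. Hence the formula is satisfiable.

Conversely, fix a selection. Form a grid by adjoining the quantity $0$ in
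each coordinate of $\Phi(Z)$. Give that quantity an integer index below
all the others, and so negative that every grid point that uses it has
negative level. Put $h(3j-1)=1$ if $j$ is selected, $h(3j-1)=-1$ for the
other occurrences $j$, and $h=0$ elsewhere.

Rank grid points first by level. Within a level that carries no polygon,
rank them by $h(t_1)$. In polygon $g$, redirect each side joining twins so
that it points to the twin with the lower value of $h$. Because we started
from a selection, at least one such side now runs against the orientation
of the polygon. So no directed cycle remains. Rank level $3Bg$ by any
linear order in which every side points from a better vertex to a worse
one.

This ranking is increasing. It puts each observed bundle strictly above
all other affordable grid points. Two lifted vertices of one polygon share
a coordinate only if they are twins. Therefore any two grid points that
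share a coordinate are ranked as by the additive function
$3\sigma(t)+h(t_1)$. Separability of a proper subset of the three goods
involves only such comparisons, and the further goods are constant on the
grid. So every group is separable on the grid, and
Lemma~\ref{lem:grid}(2) gives the required rationalization. This completes
the proof of Theorem~\ref{thm:families}.

\subsection{Some remarks on the proof}

1) \cite{echenique} requires each observed bundle to be the unique
maximizer. All the hardness results hold under that definition too, since
satisfiable formulas give strictly rationalizable data. So do the upper
bounds that do not involve concavity. One requires $W(y)<W(x^k)$ for every
affordable grid point $y\neq x^k$, and the proof of Lemma~\ref{lem:grid}
then gives a strict rationalization. The polynomial test for concave
block-additive utility is proved here only when ties are allowed.

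2) Lemmas~\ref{lem:free} and~\ref{lem:add} cannot be merged, unless
P$\,=\,$NP. Suppose that one reduction gave data rationalizable by
$f(a+b)+c$ for satisfiable formulas, and data with no rationalization
$v(u,x_3)$ for the others. The linear test for the intermediate model
$u(x_1,x_2)+c(x_3)$ would then decide satisfiability.

3) The numbers in Lemma~\ref{lem:add} have polynomially many digits, but
are exponentially large. The other two reductions use only polynomially
bounded numerators and denominators. I do not know whether the model
$f(a+b)+c$ remains hard for such data.

4) The degree of the polynomial bound for the grid test grows with $n$, so
it matters that the number of goods is fixed. For the hard concave
problems I have proved NP-hardness, and make no claim about membership in
NP.

\end{document}
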